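# Mixture-Adapted Conditional Independence Testing: Sharp Transfer Thresholds without Known Source Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional randomization test (CRT) needs the law of $X$ given $Z$, and data from other domains can help to supply it. Yang et al. (2026) proved that a diffusion model trained on weighted source domains gives an asymptotically valid CRT on $n$ target observations. Their guarantee needs weights fixed in advance, every source within $n^{-\gamma}$ of the target for some $\gamma>1$, and an effective sample size above $n^{1/\Gamma}$, where $\Gamma$ is the nonparametric rate exponent. We construct a test, Mix-CIT, that takes no weights as input. It is asymptotically valid for every statistic once some unknown mixture of the sources is within $o(n^{-1/2})$ of the target and has effective sample size $\gg n^{1/(2\Gamma)}$. No individual source has to be close to the target. When the smoothness is below half the dimension of $Z$, the test accommodates $K=o(n/\log^2 n)$ sources, and its pseudo-samples agree with those of the oracle CRT in all but $o(n)$ coordinates. In the same regime we prove that the bias and sample-size thresholds are sharp, and that adaptation to $K\gg n$ sources is impossible. We also sharpen the corresponding score-matching and total variation bounds.

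## 1 Introduction

For random vectors $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $Z\in\mathbb R^{d_z}$, conditional independence (CI) testing concerns
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
The CRT of Candès et al. (2018) calibrates an arbitrary statistic by redrawing $X$ from its conditional law given $Z$. When that law is estimated, the errors at the $n$ test points accumulate (Berrett et al., 2020). Yang et al. (2026) therefore borrow data from $K$ source domains. They train a diffusion model, DA-Diff, by weighted empirical risk minimization, and bound the Type I error of the resulting test, DA-CIT, by $n$ times the estimation error.

Their result leaves three issues open. First, it is not known whether the conditions on bias and sample size are necessary. Second, the bound charges each source for its own discrepancy, so opposite biases do not cancel. Third, the theorem covers deterministic weights, although good weights depend on the unknown target.

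The third issue is the hardest. Learning mixture weights from $n$ target observations costs a squared error of order $K/n$ for $K\le\sqrt n$ (Tsybakov, 2003; Rigollet and Tsybakov, 2007). Even for $K=2$, this does not vanish once it is accumulated over $n$ test points. We remove this error by conditioning on an approximately sufficient statistic for the weights. What remains is governed by the $L^4$ error of a pilot estimator, and we control that error for nearly $n$ sources.

Let $\beta$ be the Hölder smoothness, $d=d_x+d_z$ and $\Gamma=\beta/(d+2\beta)$. The paper makes three contributions.

1. **Estimation.** We bound the score-matching risk and the total variation (TV) error in terms of the bias of the source *mixture*, with no logarithmic factors (Theorem 1).
2. **Testing.** We bound the excess Type I error of Mix-CIT by $\sqrt n$ times the error of the *best* weights, plus a vanishing remainder (Theorem 2). We also couple its pseudo-samples with those of the oracle CRT (Theorem 3).
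3. **Optimality.** We prove lower bounds for the bias, the sample size and the number of sources (Theorem 4).

For $\beta<d_z/2$ the conditions compare as follows.

| | Yang et al. (2026) | Mix-CIT | Impossible |
|---|---|---|---|
| Transfer bias | $n^{-\gamma}$, $\gamma>1$, for every source | $o(n^{-1/2})$ for some mixture | $\gg n^{-1/2}$ |
| Effective sample size | $\gg n^{1/\Gamma}$ | $\gg n^{1/(2\Gamma)}$ | $\ll n^{1/(2\Gamma)}$ |
| Unknown weights | not covered | $K=o(n/\log^2n)$ | $K\gg n$ |

## 2 Preliminary

### 2.1 Conditional randomization tests (CRT)

The target domain has index $0$. It supplies a test sample $(X_i,Y_i,Z_i)_{i\le n}$, written $(\mathbf X,\mathbf Y,\mathbf Z)$, and a training sample of size $n_0=n$. Source $k\in\{1,\dots,K\}$ supplies $n_k\ge1$ pairs $(X,Z)$. All observations are independent, and in domain $k$ the pair $(X,Z)$ has density $p_k(x|z)p_k(z)$.

A *resampling scheme* is a randomized map from all the data to pseudo-samples $\mathbf X^{(1)},\dots,\mathbf X^{(B)}$. Together with a statistic $\mathbb T$, it gives
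$$p=\frac{1+\sum_{b=1}^B\mathbf 1\{\mathbb T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge\mathbb T(\mathbf X,\mathbf Y,\mathbf Z)\}}{B+1}.\tag{1}$$
The function $\mathbb T$ may be pre-specified or learned from the training and source data. The scheme does not depend on $\mathbb T$. The *oracle CRT* draws its pseudo-samples independently from $\prod_iP_0(\cdot|Z_i)$.

### 2.2 Diffusion model

Let $p_{k,t}(\cdot|z)$ be the density at time $t$ of the process $dX(t)=-\frac12X(t)\,dt+dW(t)$ started from $p_k(\cdot|z)$. Its score is $s_k^*=\nabla_x\log p_{k,t}$. For $0<t_0<T$, put
$$\langle s,s'\rangle_0=\frac1{T-t_0}\int_{t_0}^T\mathbb E_{p_{0,t}(x|z)p_0(z)}\big[s^\top s'\big]\,dt .$$
The target score-matching risk is $\mathcal R_0(s)=\langle s-s_0^*,s-s_0^*\rangle_0$. The discrepancy matrix has entries $G_{jk}=\langle s_j^*-s_0^*,s_k^*-s_0^*\rangle_0$.

### 2.3 Domain adaptation through weighting

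A probability vector $\pi=(\pi_0,\dots,\pi_K)$ has effective sample size $N_\pi=(\sum_k\pi_k^2/n_k)^{-1}$. This is the $N_{\rm eff}$ of Yang et al. (2026). With $\bar w_k=\pi_k/(1-\pi_0)$, set
$$\mathcal E_{\rm DA}(\pi)=N_\pi^{-\Gamma}+(1-\pi_0)\sqrt{\bar w^\top G\bar w+\operatorname{diag}(G)^\top\bar w}.$$
Under their Assumptions 1 and 2, for fixed $\pi$ with $\max_k\pi_k/n_k\lesssim1/N_\pi$, their Theorems 1–3 state that
$$\mathbb E\mathcal R_0(\widehat s_w)=\widetilde O(\mathcal E_{\rm DA}^2),\qquad \mathbb E\,d_{\rm TV}(P_0,\widehat P_w)=\widetilde O(\mathcal E_{\rm DA}),\qquad \mathbb P(p_w\le\alpha)\le\alpha+n\,\widetilde O(\mathcal E_{\rm DA}).\tag{2}$$
Here $\widehat s_w$, $\widehat P_w$ and $p_w$ are their score network, conditional law and $p$-value, and $\widetilde O$ hides powers of $\log N_\pi$. They use
$$T=2\Gamma\log N_\pi,\qquad t_0=N_\pi^{-1-4\Gamma}.\tag{3}$$

## 3 Theoretical results

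Section 3.1 treats estimation, Section 3.2 contains the main theorem, and Section 3.3 gives the lower bounds. The procedures are specified in Appendix B, and all proofs are in Appendix C.

### 3.1 Mixture-adapted estimation

Let $\varphi$ and $\varphi_z$ be the densities of $N(0,C_x^{-1}I_{d_x})$ and $N(0,C_z^{-1}I_{d_z})$. Let $\mathcal H^\beta(\mathbb R^d,L)$ be the Hölder ball of radius $L$, with a norm that dominates the supremum norm.

**Assumption 1 (Smoothness and tails).** There are constants $0<C_f<1<L$ such that, for $k=0,\dots,K$,
$$p_k(x|z)=\varphi(x)f_k(x,z),\qquad f_k\in\mathcal H^\beta(\mathbb R^d,L),\qquad f_k\ge C_f,\qquad p_k(z)\le L\varphi_z(z).$$

**Assumption 2 (Overlap).** There is $C_{\rm ov}\ge1$ such that $p_0(z)\le C_{\rm ov}\,p_k(z)$ for every $k$.

Up to normalization, Assumption 1 is Assumption 2 of Yang et al. with the smoothness of the ratios $p_k(z)/p_0(z)$ dropped. Our Assumption 2 is their Assumption 3, which they add in order to estimate $G$. Their bounds (2) ask only that the weighted sources jointly cover the target. Cancellation between sources calls for individual coverage, because $f_k$ is not identified where $p_k(z)=0$. We assume no upper bound on $p_k(z)/p_0(z)$, no regularity of the weights, and no closeness of any source to the target.

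Throughout, $C$, $c>0$ and the constants in $\lesssim$ depend only on $\beta$, the dimensions and the constants in these assumptions. Let $\mu_k$ have density $\varphi(x)p_k(z)$, and let $\|\cdot\|_q$ be the $L^q(\mu_0)$ norm. Define $\kappa=\min\{2\beta,d_z\}$ and
$$f_\pi=\sum_k\pi_kf_k,\qquad \mathcal E(\pi)=N_\pi^{-\Gamma}+\|f_\pi-f_0\|_2,\qquad \mathcal E^*=\min_\pi\mathcal E(\pi).$$

**Theorem 1 (Score-matching risk and TV error).** Let Assumptions 1 and 2 hold, and fix $\pi$ with $K\le N_\pi^{\kappa/(d+2\beta)}$. Let $\widehat P_\pi$ be the estimator of Appendix B.1 and $\widehat s_\pi$ the score of its forward diffusion. Then, for all $0<t_0<T$,
$$(T-t_0)\,\mathbb E\mathcal R_0(\widehat s_\pi)\lesssim\mathcal E(\pi)^2,\qquad \mathbb E\,d_{\rm TV}\big(P_0(\cdot|Z),\widehat P_\pi(\cdot|Z)\big)\lesssim\mathcal E(\pi).$$

The next result shows that $\mathcal E(\pi)=\widetilde O(\mathcal E_{\rm DA}(\pi))$, so these bounds imply the first two rates in (2).

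**Proposition 1 (Comparison of the biases).** Under Assumption 1, with the choice (3) and $T\ge1$,
$$\|f_\pi-f_0\|_2^2\lesssim N_\pi^{-2\Gamma}+T(1-\pi_0)^2\operatorname{diag}(G)^\top\bar w .$$

There is no reverse inequality. If $f_0$ is the average of two fixed, distinct sources, equal weights on those sources have zero bias, while $TG_{11}$ and $TG_{22}$ stay bounded away from zero.

### 3.2 Mixture-adapted conditional independence test (Mix-CIT)

**Theorem 2 (Type I error of Mix-CIT).** Let Assumptions 1 and 2 hold, and let $K\le n^{\kappa/(2\beta)}$. Under $H_0$, for every statistic $\mathbb T$, every $B\ge1$ and every $\alpha\in(0,1)$,
$$\boxed{\ \mathbb P(p\le\alpha)\le\alpha+C\sqrt n\,\min_\pi\Big\{N_\pi^{-\Gamma}+\|f_\pi-f_0\|_2\Big\}+Cn^{-c}.\ }$$

The condition on $K$ reads $K\le n$ when $\beta\le d_z/2$. For any $\beta$ it holds eventually if $K$ is fixed.

Validity alone could be obtained by returning the data as pseudo-samples. The next theorem shows that Mix-CIT instead behaves like the oracle.

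**Theorem 3 (Agreement with the oracle CRT).** Let Assumptions 1 and 2 hold, and let $K\le n^{\kappa/(2\beta)}$. Whether or not $H_0$ holds, the pseudo-samples of Mix-CIT can be coupled with oracle pseudo-samples $\mathbf X^{*(b)}$, without using $\mathbf Y$, so that for every $b$
$$\frac1n\sum_{i=1}^n\mathbb P\big(X_i^{(b)}\ne X_i^{*(b)}\big)\le\delta_n:=C\Big(\sqrt n\,\mathcal E^*+\sqrt{K/n}\,\log n+n^{-c}\Big).$$

**Corollary 1 (Oracle local power).** In Theorem 3, let $B$ be fixed and $\delta_n\to0$. Let $\mathbb T=n^{-1/2}\sum_i\upsilon(x_i,y_i,z_i)$ with $\upsilon$ uniformly bounded. Suppose that, along a sequence of null laws, $\mathbb E[\upsilon(x,Y,Z)|Z]=0$ for all $x$ and $\mathbb E\operatorname{Var}(\upsilon(X,Y,Z)|Y,Z)$ is bounded away from zero. Then Mix-CIT and the coupled oracle CRT return the same $p$-value with probability tending to one. The same holds under all contiguous alternatives that change only the law of $Y$ given $(X,Z)$.

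Part of the gain is available for DA-CIT itself, by standard tensorization and without Assumption 2.

**Proposition 2 (Fixed weights).** Under the hypotheses of (2), DA-CIT satisfies $\mathbb P(p_w\le\alpha)\le\alpha+\sqrt n\,\widetilde O(\mathcal E_{\rm DA})$.

Tensorization gives neither the cancellation of biases nor the minimum over $\pi$. These are the substance of Theorem 2.

### 3.3 Lower bounds

For $\eta>0$, let $\mathcal M_b$ be the event that $\|X_i^{(b)}-X_i\|\ge\eta$ for at least $\eta n$ indices $i$. A sequence of schemes is *non-degenerate* on a class of distributions if, for some fixed $\eta$, we have $\mathbb P(\mathcal M_b)\to1$ uniformly over $b$ and over the class. The oracle CRT is non-degenerate because its conditional densities are bounded. By Theorem 3, so is Mix-CIT when $\delta_n\to0$.

**Theorem 4 (Necessity of the three conditions).** Let $\beta<d_z/2$, fix $\alpha\in(0,1)$, and let $B=B_n$ satisfy $\alpha(B+1)\ge1$. Consider the class of null distributions that satisfy Assumptions 1 and 2 and one chosen restriction from the following list.

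- **(a)** $\|f_k-f_0\|_2\le\epsilon_n$ for all $k$, where $\sqrt n\,\epsilon_n\to\infty$. The numbers $K$ and $n_k$ are arbitrary.
- **(b)** $f_k=f_0$ for all $k$, and $\sum_kn_k=o(n^{1/(2\Gamma)})$.
- **(c)** $f_k=f_0$ for some unknown $k\ge1$, and $K/n\to\infty$. The numbers $n_k$ are arbitrary.

For every sequence of schemes that is non-degenerate on the class, there are distributions in the class and statistics for which $\mathbb P(p\le\alpha)\to1$. In (a) and (c) the statistic is pre-specified. In (b) it uses the training and source data.

**Remark 1.** Theorem 4 covers schemes that look at the test sample, as Mix-CIT does. The examples in (a) have a common covariate law and satisfy $(T-t_0)G_{kk}\lesssim\epsilon_n^2$, by (F2) and (6) below. Hence the critical value of the transferability exponent of Yang et al. is $\gamma=1/2$ in this regime.

## 4 Conclusion

A valid CRT from external data needs neither a source close to the target nor knowledge of good weights. It suffices that some mixture of the sources has error $o(n^{-1/2})$. For $\beta<d_z/2$, the thresholds for bias and sample size are sharp, and the threshold for $K$ is determined up to a factor $\log^2n$. We claim no lower bound for $\beta\ge d_z/2$. Our procedures use the constants of Assumption 1 and are not designed for computational efficiency, and we report no experiments.

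## Appendix A. Related work

### A.1 Randomization tests with an unknown conditional law

Berrett et al. (2020) bound the excess Type I error by a TV distance between product laws. Besides Yang et al. (2026), the closest work is CRT\* (Zhang, Chen and Leng, 2026). Its bound already has a factor $\sqrt n$. It assumes sparse linear models, a fixed $K$ and a known set of informative sources.

Conditioning on a sufficient statistic relaxes the model-X assumption (Huang and Janson, 2020). Conditioning on a noisy, approximately sufficient statistic is the idea of Barber and Janson (2022), developed for parametric models by Zhu and Barber (2023), Xie and Huang (2025) and Bhaduri et al. (2025). Mix-CIT uses this idea. The new step is to make it work for mixtures of nearly $n$ components, each estimated nonparametrically.

### A.2 Domain adaptation and aggregation

Modeling the target as a mixture of sources goes back to Mansour et al. (2008). Chakraborty and Maity (2026) study the cost of unknown source biases in parameter estimation.

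Several of our tools adapt known arguments. The leave-one-out analysis in Lemma 1 is in the style of Mourtada and Rosasco (2022). Coarsening the resolution in the tails is a device from entropy calculations (van der Vaart and Wellner, 1996, Section 2.7). Lemma 2 is a multiscale form of estimation by pairwise tests (Devroye and Lugosi, 2001; Birgé, 2006; Baraud, 2021), and Lemma 3 uses Maurey's sampling argument. Random-sign perturbations are standard in CI lower bounds (Neykov et al., 2021).

## Appendix B. Algorithms

### B.1 Linear estimators for the domains

Fix $h\in(0,1]$ and put $\ell_h=\log(e/h)$. In $\mathbb R^q$, take the unit cubes $u+[0,1)^q$ with $u\in\mathbb Z^q$ and $\|u\|_\infty\le\ell_h$. Add all their dyadic subcubes of side at least $h(1+\|u\|_\infty)^2$. On each cube, take the monomials of degree less than $\beta$ in coordinates rescaled to $[0,1)^q$, extended by zero. Collect these functions in a vector $\phi_q$.

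Let $\Pi(x,x')$ be the kernel of the orthogonal projection of $L^2(\varphi)$ onto the span of $\phi_{d_x}$. Write $\phi=\phi_{d_z}$ and $\lambda=\sup_z\|\phi(z)\|^2$. From the sample $(X_{k,i},Z_{k,i})_i$ of domain $k$, which is the training sample if $k=0$, form
$$w_i(z)=\phi(z)^\top\Big(\sum_j\phi(Z_{k,j})\phi(Z_{k,j})^\top+\lambda I\Big)^{-1}\phi(Z_{k,i}),\qquad g_{k,h}(x,z)=\sum_iw_i(z)\,\Pi(x,X_{k,i}).$$
Put $g_{\pi,h}=\sum_k\pi_kg_{k,h}$. To obtain $\widehat P_\pi$, take $h=N_\pi^{-1/(d+2\beta)}$, clip $g_{\pi,h}$ to $[C_f,L]$, multiply by $\varphi$, and normalize in $x$.

### B.2 A multiscale tournament

Let $\Omega=[-\log n,\log n]^d$. The inputs are a sample $(X_i',Z_i')_{i\le m}$, a class $\mathcal G$ of functions $\Omega\to[0,L]$, and numbers $0<\underline r\le\bar r\le1$. The scales are $\mathcal S=\{2^{-j}\bar r:j\ge0\}\cap[\underline r,\bar r]$.

For $r\in\mathcal S$, let $\mathcal G_r$ be a smallest supremum-norm $r$-net of $\mathcal G$ consisting of measurable $[0,L]$-valued functions. Let $[g]_r$ be a net point nearest to $g$. For $g,g'\in\mathcal G_r$, put $\zeta=\operatorname{sign}(g-g')\mathbf 1\{|g-g'|>8r\}$ on $\Omega$ and $\zeta=0$ elsewhere, and define
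$$\Psi_r(g,g')=\frac1m\sum_{i=1}^m\Big[\zeta(X_i',Z_i')-\int\Big(\zeta\,\frac{g+g'}2\Big)(x,Z_i')\,\varphi(x)\,dx\Big].$$
The tournament returns a maximizer over $g\in\mathcal G$ of
$$\min_{r\in\mathcal S}\ \min_{g'\in\mathcal G_r}\ r^3\,\Psi_r([g]_r,g').$$
This criterion takes finitely many values, so a maximizer exists.

### B.3 Mix-CIT

Let $\mathcal F$ consist of the restrictions to $\Omega$ of functions $f\in\mathcal H^\beta(\mathbb R^d,L)$ with $f\ge C_f$. This class is convex. Put $\beta_1=\min\{\beta,1\}$ and $r_*=n^{-\beta_1/(8d)}$.

1. **Pilot.** On each source $k$, run the tournament over $\mathcal F$ with $\bar r=1$ and $\underline r=\max\{n_k^{-\Gamma},1/n\}$, obtaining $\tilde f_k$. On the target training sample, run it over the convex hull of $\tilde f_1,\dots,\tilde f_K$ with $\bar r=r_*$ and $\underline r=1/n$, obtaining $\hat f\in\mathcal F$.

2. **Active region.** Let $\mathcal B=\{h:h^\beta=2^{-j}n^{-1/2},\ j=0,\dots,\lfloor\log_2n\rfloor\}$ and $\omega_{k,h}=h^{2\beta}+h^{-d}/n_k$. Set
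$$A=\Big\{(x,z)\in\Omega:\ \sum_{k=1}^K\frac{(|g_{k,h}(x,z)|-L)_+^2}{\omega_{k,h}}\le h^{-2\beta}\ \text{ for all }h\in\mathcal B\Big\}.\tag{4}$$

3. **Summary.** Split $\Omega$ into $M=\lceil n^{1/(2d)}\rceil^d$ congruent cubes $D_j$. Let $\psi$ be the vector of all functions $\mathbf 1_Ag_{k,h}/\hat f$, for $k\ge1$ and $h\in\mathcal B$, and all functions $\mathbf 1_{A\cap D_j}$. Put $S(\mathbf x)=\sum_i\psi(x_i,Z_i)$ and draw $V\sim N(S(\mathbf X),n^{-2}I)$.

4. **Resampling.** Let $\mathcal I=\{i:(X_i,Z_i)\in A\}$. Independently for $b=1,\dots,B$, keep $x_i=X_i$ for $i\notin\mathcal I$ and draw $(x_i)_{i\in\mathcal I}$ from the density proportional to
$$\exp\Big(-\frac{n^2}2\|V-S(\mathbf x)\|^2\Big)\prod_{i\in\mathcal I}(\mathbf 1_A\hat f)(x_i,Z_i)\,\varphi(x_i).\tag{5}$$
Call the result $\mathbf X^{(b)}$, and return the $p$-value (1).

## Appendix C. Proof of Theorems

Write $d_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. Besides the inequalities of Hoeffding and Bernstein, we use the following facts.

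- **(F1)** $d_{\rm TV}\le d_{\rm H}\le\sqrt{\rm KL}$, and $d_{\rm H}^2$ is subadditive over products.
- **(F2)** For two densities comparable to $\varphi$ that evolve under the forward process, $\frac d{dt}{\rm KL}(p_t\|q_t)=-\frac12\int p_t\|\nabla\log(p_t/q_t)\|^2$ (de Bruijn's identity; Lyu, 2009; Song et al., 2021).
- **(F3)** A $\beta$-Hölder ball on a unit cube of $\mathbb R^d$ has supremum-norm $r$-entropy $O(r^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **(F4)** Let $\mathsf W$ be the transport distance for the fraction of differing coordinates among $n$. If $P$ is a product law, then $\mathsf W(Q,P)\le\sqrt{{\rm KL}(Q\|P)/(2n)}$ (Marton, 1986).
- **(F5)** For $K$ i.i.d. points in $\mathbb R^q$, the expected largest deviation between empirical and true probabilities, over intersections of two half-spaces, is $O(\sqrt{q/K})$ (Devroye and Lugosi, 2001, Chapters 3–4).

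We also use an elementary bound. If $|u|\le C$ and $dP_u\propto e^u\,dP$, then
$${\rm KL}(P\|P_u)=\log\mathbb E_Pe^u-\mathbb E_Pu\le\mathbb E_P(e^u-1-u)\lesssim\mathbb E_Pu^2.\tag{6}$$

### C.1 Bounding the estimation error

**Lemma 1 (Pooling).** For $h\in(0,1]$ and every $k$, we have $\mathbb E\|g_{k,h}-f_k\|_2^2\lesssim h^{2\beta}+h^{-d}/n_k$. If $K\le h^{-\kappa}$, then for every $\pi$,
$$\mathbb E\|g_{\pi,h}-f_\pi\|_2^2\lesssim h^{2\beta}+h^{-d}/N_\pi.$$

*Proof. Approximation.* Since $\sum_u(1+\|u\|_\infty)^{-2q}<\infty$, the vector $\phi_q$ has $O(\ell_h^q+h^{-q})=O(h^{-q})$ entries. Each point lies in $O(\ell_h)$ cubes, so $\lambda\lesssim\ell_h$.

Given $g\in\mathcal H^\beta(\mathbb R^q,L)$, take its Taylor polynomial on each finest cube. The error at $v$ is at most
$$Ch^\beta(1+\|v\|)^{2\beta}+L\,\mathbf 1\{\|v\|_\infty\ge\ell_h-1\}.$$
Its $L^2$ norm under $\varphi$ or $p_k(z)$ is $O(h^\beta)$, by the Gaussian tails.

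Write this approximation as $\vartheta^\top\phi_q$ by telescoping from each cube to its parent. On a cube of side $s$, the two Taylor polynomials differ by $O(s^\beta)$, so the corresponding coefficients are $O(s^\beta)$. There are $O(\ell_h^qs^{-q})$ cubes of side $s\ge h$. For $q=d_z$, using $d_x\ge1$, we get
$$\lambda\|\vartheta\|^2\lesssim\ell_h^{d_z+2}h^{\kappa-d_z}\lesssim h^{\kappa-d}.$$

*Leave-one-out bounds.* Put $m=n_k$, drop the index $k$ on the observations, and add an independent point $Z_0\sim p_k$. Let $\mathbf F$ have rows $\phi(Z_i)^\top$ for $0\le i\le m$, and let $\mathbf H=\mathbf F(\mathbf F^\top\mathbf F+\lambda I)^{-1}\mathbf F^\top$. Then
$$\mathbf H_{00}\le\frac{\|\phi(Z_0)\|^2}{\|\phi(Z_0)\|^2+\lambda}\le\frac12 .$$
The Sherman–Morrison formula gives $w_i(Z_0)=\mathbf H_{0i}/(1-\mathbf H_{00})$. With $\mathbf g=(g(Z_i))_{i=0}^m$, we have
$$g(Z_0)-\sum_{i\ge1}w_i(Z_0)g(Z_i)=\frac{((I-\mathbf H)\mathbf g)_0}{1-\mathbf H_{00}},\qquad \|(I-\mathbf H)\mathbf g\|^2\le\|\mathbf g-\mathbf F\vartheta\|^2+\lambda\|\vartheta\|^2 .$$
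The inequality holds because $\mathbf H\mathbf g$ is the ridge fit. Exchangeability of the $m+1$ points now yields
$$\mathbb E\Big(g(Z_0)-\sum_iw_i(Z_0)g(Z_i)\Big)^2\lesssim h^{2\beta}+\frac{h^{\kappa-d}}m,\qquad \mathbb E\sum_iw_i(Z_0)^2\le\frac{4\,\mathbb E\operatorname{tr}\mathbf H^2}{m+1}\lesssim\frac{h^{-d_z}}m.\tag{7}$$

*Bias and variance.* Given the covariates, $g_{k,h}(\cdot,z)$ has mean $\bar g_k(\cdot,z)=\Pi\sum_iw_i(z)f_k(\cdot,Z_i)$. The projection $\Pi$ is a contraction, and it approximates $f_k(\cdot,z)$ within $O(h^\beta)$. Apply (7) to each $f_k(x,\cdot)$ and use Assumption 2 to obtain
$$\mathbb E\|\bar g_k-f_k\|_2^2\lesssim h^{2\beta}+h^{\kappa-d}/n_k.$$
Next, $\mathbb E[\int\Pi(x,X_i)^2\varphi(x)\,dx\mid Z_i]\le L\operatorname{rank}\Pi\lesssim h^{-d_x}$. With (7), this gives $\mathbb E\|g_{k,h}-\bar g_k\|_2^2\lesssim h^{-d}/n_k$. The first claim follows.

The terms $g_{k,h}-\bar g_k$ are independent and centered, so their weighted sum has mean squared norm $O(h^{-d}/N_\pi)$. By Cauchy–Schwarz, $(\sum_k\pi_kn_k^{-1/2})^2\le(K+1)/N_\pi$. Minkowski's inequality then bounds the mean squared norm of the weighted biases by $O(h^{2\beta}+Kh^{\kappa-d}/N_\pi)$. The second claim follows from $Kh^\kappa\le1$. ∎

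**Proof of Theorem 1.** For $h=N_\pi^{-1/(d+2\beta)}$, Lemma 1 gives $\mathbb E\|g_{\pi,h}-f_0\|_2^2\lesssim\mathcal E(\pi)^2$. Clipping does not increase this error. Apply (6) with $u$ the logarithm of the ratio of the clipped estimator to $f_0$. This gives $\mathbb E\,{\rm KL}(P_0(\cdot|Z)\|\widehat P_\pi(\cdot|Z))\lesssim\mathcal E(\pi)^2$. By (F2), $(T-t_0)\mathbb E\mathcal R_0(\widehat s_\pi)$ is at most twice this quantity. The TV bound follows from (F1). ∎

### C.2 Bounding the transfer bias

**Proof of Proposition 1.** Fix $z$ and $t\le1$. Run the forward process from $X(0)\sim\varphi$, and let $\varphi_t$ be the density of $X(t)$. Then
$$p_{k,t}(x|z)=\varphi_t(x)\,\mathbb E[f_k(X(0),z)\mid X(t)=x].$$
By Jensen's inequality,
$$d_{\rm H}^2(p_{k,t},f_k\varphi_t)\le C_f^{-1}\,\mathbb E\big(f_k(X(0),z)-f_k(X(t),z)\big)^2\lesssim t^{\beta_1}.$$
Also $d_{\rm H}^2(f_k\varphi_t,f_k\varphi)\le L\,d_{\rm H}^2(\varphi_t,\varphi)\lesssim t^2$. Hence
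$$d_{\rm H}^2\big(p_{k,t}(\cdot|z),p_k(\cdot|z)\big)\lesssim t^{\beta_1}.\tag{8}$$
Joint convexity of KL, applied to the Gaussian transition kernels, gives ${\rm KL}(p_{0,T}\|p_{k,T})\lesssim e^{-T}$ for $T\ge1$. By (F2), $\mathbb E_Z{\rm KL}(p_{0,t_0}\|p_{k,t_0})\lesssim e^{-T}+TG_{kk}$.

Since $\int(f_k-f_0)^2\varphi\,dx\le4L\,d_{\rm H}^2(p_k(\cdot|z),p_0(\cdot|z))$, the triangle inequality gives
$$\|f_k-f_0\|_2^2\lesssim t_0^{\beta_1}+e^{-T}+TG_{kk}\lesssim N_\pi^{-2\Gamma}+TG_{kk}.$$
The last step uses (3) and $2\Gamma\le\beta_1$. Finally, $\|f_\pi-f_0\|_2^2\le(1-\pi_0)^2\sum_k\bar w_k\|f_k-f_0\|_2^2$. ∎

**Proof of Proposition 2.** Girsanov's bound (Song et al., 2021, Theorem 1) gives
$$\mathbb E_Z{\rm KL}(p_{0,t_0}\|\widehat P_w)\le\mathbb E_Z{\rm KL}(p_{0,T}\|N(0,I))+\tfrac12(T-t_0)\mathcal R_0(\widehat s_w).$$
The first term on the right is $O(e^{-T})$. By (8) and the first bound in (2), $\mathbb E\,d_{\rm H}^2(P_0,\widehat P_w)=\widetilde O(\mathcal E_{\rm DA}^2)$. By (F1), the expected TV distance between the two $n$-fold product laws is $\sqrt n\,\widetilde O(\mathcal E_{\rm DA})$. This distance bounds the excess Type I error (Berrett et al., 2020, Theorem 4). ∎

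### C.3 The fourth-power error of the pilot

**Lemma 2 (Tournament).** Let $\hat g$ be the output of the tournament on $m$ observations from domain $k$. Fix $g\in\mathcal G$ and $y>0$, and put
$$\tau_r=\int_\Omega(|f_k-g|-r)_+^2\,d\mu_k,\qquad\Lambda=\max_{r\in\mathcal S}r^2\Big(\tau_r+\frac{\log|\mathcal G_r|+y}m\Big).$$
With probability at least $1-|\mathcal S|e^{-y}$,
$$\int_\Omega\min\{|\hat g-g|,\bar r\}^4\,d\mu_k\lesssim\underline r^4+|\mathcal S|\Lambda.$$

*Proof.* For $g'\in\mathcal G_r$, let $E=\{|[g]_r-g'|>8r\}$. Then
$$\mathbb E\Psi_r([g]_r,g')=\int\zeta\,(f_k-[g]_r)\,d\mu_k+\frac12\int_E|[g]_r-g'|\,d\mu_k\ge2r\mu_k(E)-\sqrt{\tau_r\mu_k(E)}.$$
Here we used $|f_k-[g]_r|\le2r+(|f_k-g|-r)_+$.

The summands of $\Psi_r$ are bounded and have second moment $O(\mu_k(E))$. Put $y_r=(\log|\mathcal G_r|+y)/m$. By Bernstein's inequality and a union bound, with the stated probability all the downward deviations are at most $C\sqrt{\mu_k(E)y_r}+Cy_r$. Since $r\le1$, the AM–GM inequality gives
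$$r^3\Psi_r([g]_r,g')\ge r^4\mu_k(E)-C\Lambda\qquad\text{for all }r\in\mathcal S,\ g'\in\mathcal G_r.\tag{9}$$
Thus the criterion is at least $-C\Lambda$ at $g$, and hence at $\hat g$. As $\Psi_r$ is antisymmetric, $r^3\Psi_r([g]_r,[\hat g]_r)\le C\Lambda$. Taking $g'=[\hat g]_r$ in (9) shows that $r^4\mu_k(|\hat g-g|>10r)\le2C\Lambda$. Summing over the dyadic scales proves the lemma. ∎

**Lemma 3 (Pilot).** Let $K\le n^{\kappa/(2\beta)}$, and suppose that some $\pi$ has $\pi_0=0$ and $\mathcal E(\pi)\le n^{-1/2}$. Then
$$\mathbb E\int_\Omega\min\{|\hat f-f_0|,r_*\}^4\,d\mu_0\lesssim n^{-1-c}.$$

*Proof.* In this proof, $\widetilde O$ hides powers of $\log n$ and all norms are restricted to $\Omega$. We apply Lemma 2 at most $n+1$ times with $y=3\log n$. The total failure probability is $O(n^{-2}\log n)$, which is negligible because the integrand is at most one.

*Source stage.* Take $g=f_k$, so that $\tau_r=0$. By (F3), $\log|\mathcal G_r|=\widetilde O(r^{-d/\beta})$. Since $\underline r^{-2-d/\beta}=\underline r^{-1/\Gamma}\le n_k$, we obtain $\Lambda=\widetilde O(\underline r^4+1/n_k)$. With $\Gamma_1=\min\{\Gamma,1/4\}$, Assumption 2 gives
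$$\|\tilde f_k-f_k\|_4=\widetilde O(n_k^{-\Gamma_1}+1/n).$$
The hypothesis implies $N_\pi\ge n^{1/(2\Gamma)}$. By Jensen and Cauchy–Schwarz,
$$\sum_k\pi_kn_k^{-\Gamma_1}\le\Big(\sum_k\pi_kn_k^{-1/2}\Big)^{2\Gamma_1}\le(K/N_\pi)^{\Gamma_1}\le n^{-\Gamma_1(d+2\beta-\kappa)/(2\beta)}.$$
We claim that $\Gamma_1(d+2\beta-\kappa)/(2\beta)>1/4$. If $\Gamma_1=\Gamma$, this follows from $2\kappa\le2\beta+d_z<2\beta+d$. If $\Gamma_1=1/4$, it follows from $\kappa<d$. Hence $\tilde f_\pi=\sum_k\pi_k\tilde f_k$ satisfies
$$\|\tilde f_\pi-f_\pi\|_4^4\lesssim n^{-1-c}.\tag{10}$$

*Entropy of the convex hull.* Condition on the sources and let $r\in[1/n,1]$. Split $\Omega$ into $\widetilde O(1/r)$ cubes of side at most $r^{1/d}$. Write $\tilde f_k=a_k+e_k$, where $a_k$ equals, on each cube, the value of $\tilde f_k$ at the center. Then $|e_k|\lesssim r^{\beta_1/d}$.

Mixtures of the $a_k$ are bounded and piecewise constant, so they have $r/2$-entropy $\widetilde O(1/r)$. For a mixture of the $e_k$, draw $s$ indices independently from its weights and average the corresponding functions. Apply Hoeffding's inequality on a grid of $n^{O(1)}$ points, and use Hölder continuity within each cube. This shows that some such average is uniformly within $r/2$ of the mixture, with $s=\widetilde O(r^{-2+2\beta_1/d})$. There are at most $K^s\le n^s$ averages. Since $2\beta_1/d\le1$, the convex hull satisfies
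$$\log|\mathcal G_r|=\widetilde O(r^{-2+2\beta_1/d}).$$

*Target stage.* Take $g=\tilde f_\pi$. Since $(|a|-r)_+^2\le a^4/r^2$,
$$\tau_r\le2\|f_0-f_\pi\|_2^2+2\|f_\pi-\tilde f_\pi\|_4^4/r^2 .$$
All scales are at most $r_*$, so $\Lambda=\widetilde O(r_*^{2\beta_1/d}/n+n^{-1-c})$. After decreasing $c$, Lemma 2 gives $\int_\Omega\min\{|\hat f-\tilde f_\pi|,r_*\}^4d\mu_0\lesssim n^{-1-c}$. Combine this with (10) and with
$$\int\min\{|f_\pi-f_0|,r_*\}^4\,d\mu_0\le r_*^2\,\|f_\pi-f_0\|_2^2\le r_*^2/n. \qquad∎$$

### C.4 Type I error control of Mix-CIT

**Proof of Theorem 2.**

*Step 1: reduction.* We may assume that $n$ is large and $\sqrt n\,\mathcal E^*\le1/2$, since otherwise the bound is trivial. A minimizer $\pi$ then has $N_\pi\ge4n$, so $\pi_0^2\le n/N_\pi\le1/4$. Setting $\pi_0$ to zero and renormalizing at most doubles each term of $\mathcal E$. We therefore fix $\pi$ with
$$\pi_0=0,\qquad\mathcal E(\pi)\le2\mathcal E^*\le n^{-1/2}.$$
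Let $h$ be the smallest element of $\mathcal B$ with $h^\beta\ge N_\pi^{-\Gamma}$. Then
$$h^{-d}/N_\pi\le h^{2\beta},\qquad h^\beta\le2N_\pi^{-\Gamma}+2n^{-3/2},\qquad K\le n^{\kappa/(2\beta)}\le h^{-\kappa}.$$
Write $g=g_{\pi,h}$. Lemma 1 gives
$$\mathbb E\|g-f_0\|_2^2\lesssim(\mathcal E^*)^2+n^{-3}.\tag{11}$$
On $A$, the definition (4) and Cauchy–Schwarz give
$$|g|\le L+\Big(\sum_k\pi_k^2\omega_{k,h}\Big)^{1/2}h^{-\beta}\le L+\sqrt2.\tag{12}$$

*Step 2: an exponential tilt of the pilot.* On $\Omega$, define
$$\rho=\log(f_0/\hat f)-f_0/\hat f+1 .$$
Both $f_0$ and $\hat f$ belong to $\mathcal F$. Hence $\rho\le0$, $|\rho|\lesssim(f_0-\hat f)^2$, and $\rho$ is $\beta_1$-Hölder with a bounded constant.

Let $\bar\rho$ equal $\sup_{D_j}\rho$ on each cube $D_j$. The oscillation of $\rho$ on $D_j$ is $O((n^{-1/(2d)}\log n)^{\beta_1})=O(r_*^2)$. Since also $\bar\rho\le0$,
$$0\le\bar\rho-\rho\le\min\{|\rho|,Cr_*^2\}\lesssim\min\{|f_0-\hat f|,r_*\}^2.\tag{13}$$
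Define
$$u=\mathbf 1_A\cdot\big[(g-f_0)/\hat f+\bar\rho-\rho\big].$$
By (12), $|u|\le C$. By (11), (13) and Lemma 3,
$$\mathbb E\|u\|_2^2\lesssim(\mathcal E^*)^2+n^{-1-c}.\tag{14}$$
Substituting the definition of $\rho$ shows that, on $A$,
$$f_0\,e^u=\hat f\exp\big(g/\hat f+\bar\rho-1\big)=\hat f\,e^{\theta^\top\psi}.\tag{15}$$
Here $\theta$ has entries $\pi_k$ at the chosen $h$, zeros at the other bandwidths, and $\sup_{D_j}\rho-1$ at the cubes. In particular, $\|\theta\|^2\lesssim M\lesssim\sqrt n$.

*Step 3: a nearby law under which the test is exact.* Condition on $\mathcal D$, consisting of the sources, the training sample and $\mathbf Z$. Let $P$ be the conditional law of $(\mathbf X,V)$. Define a second law $R$ as follows. The $X_i$ are independent with densities proportional to $(f_0e^u)(x,Z_i)\varphi(x)$, and given $\mathbf X$, $V\sim N(S(\mathbf X)+\theta/n^2,\,n^{-2}I)$. We have the identity
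$$\theta^\top S-\frac{n^2}2\Big\|v-S-\frac\theta{n^2}\Big\|^2=-\frac{n^2}2\|v-S\|^2+\theta^\top v-\frac{\|\theta\|^2}{2n^2}.$$
Put $U=(\mathcal I,(X_i)_{i\notin\mathcal I})$. By (15) and this identity, the conditional law of $\mathbf X$ given $(U,V)$ under $R$ is exactly (5). Under $R$, the data and the pseudo-samples are therefore conditionally i.i.d. So for every fixed $\mathbf Y$ and $\mathbb T$, the rejection probability under $R$ is at most $\alpha$.

Under $H_0$, the law of $(\mathbf X,V)$ given $(\mathcal D,\mathbf Y)$ is $P$. Hence $\mathbb P(p\le\alpha)\le\alpha+\mathbb E\,d_{\rm TV}(P,R)$. The chain rule and (6) give
$${\rm KL}(P\|R)\lesssim\sum_{i=1}^n\int u(x,Z_i)^2\varphi(x)\,dx+\|\theta\|^2/n^2 .$$
The function $u$ is independent of $\mathbf Z$. By (14) and (F1),
$$\mathbb E\,d_{\rm TV}(P,R)\lesssim\sqrt n\,\mathcal E^*+n^{-c}.\tag{16}$$
This proves the theorem. ∎

### C.5 Agreement with the oracle CRT

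**Proof of Theorem 3.** Keep the reduction and notation of Appendix C.4. The proof of (16) did not use $H_0$. Let $P_{\mathbf X}=\prod_iP_0(\cdot|Z_i)$. All conditional laws below are laws of $\mathbf X$. By the triangle inequality,
$$\mathsf W\big(R(\cdot|U,V),P_{\mathbf X}\big)\le d_{\rm TV}\big(R(\cdot|U,V),P(\cdot|U,V)\big)+\mathsf W\big(P(\cdot|U,V),P(\cdot|U)\big)+\mathsf W\big(P(\cdot|U),P_{\mathbf X}\big).$$

*First term.* Its mean under $P$ is at most $2d_{\rm TV}(P,R)$, which is controlled by (16).

*Second term.* The law $P(\cdot|U)$ is a product. By (F4), the mean of this term is at most $\sqrt{{\rm MI}/(2n)}$, where MI is the mutual information between $\mathbf X$ and $V$ given $(U,\mathcal D)$. The dimension of $V$ is $J\lesssim K\log n+\sqrt n$, and Lemma 1 gives $\mathbb E\|S(\mathbf X)\|^2\le n^{O(1)}$. Since the Gaussian law maximizes entropy for a given second moment,
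$${\rm MI}\le\frac J2\log\big(1+n^2\,\mathbb E\|S(\mathbf X)\|^2/J\big)\lesssim J\log n .$$
The mean of the second term is thus $O(\sqrt{K/n}\,\log n+n^{-c})$.

*Third term.* Let $q_i=P((X_i,Z_i)\notin A)$. Given $U$, the law of $X_i$ is within TV distance $q_i$ of $P_0(\cdot|Z_i)$ if $i\in\mathcal I$. The event $i\notin\mathcal I$ has probability $q_i$. Coupling coordinatewise bounds the mean of this term by $2L\,\mathbb E\mu_0(A^c)$. Since $(|g_{k,h}|-L)_+\le|g_{k,h}-f_k|$, Lemma 1 and Markov's inequality give
$$\mathbb E\mu_0(A^c)\lesssim\mu_0(\Omega^c)+K\sum_{h\in\mathcal B}h^{2\beta}\lesssim K/n .$$

Finally, given $(\mathcal D,U,V)$, draw the pairs $(\mathbf X^{(b)},\mathbf X^{*(b)})$ from the resulting coupling of $R(\cdot|U,V)$ and $P_{\mathbf X}$. Draw them independently of each other and of $(\mathbf X,\mathbf Y)$. Given all the data, the $\mathbf X^{*(b)}$ are then i.i.d. with law $P_{\mathbf X}$, as required. ∎

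**Proof of Corollary 1.** Under the null, condition on $\mathbf X$, $\mathbf Z$ and all pseudo-samples. The differences $\upsilon(X_i^{(b)},Y_i,Z_i)-\upsilon(X_i^{*(b)},Y_i,Z_i)$ are independent and centered, and they vanish where the two copies agree. Hence
$$\mathbb E\big(\mathbb T(\mathbf X^{(b)})-\mathbb T(\mathbf X^{*(b)})\big)^2\le4\|\upsilon\|_\infty^2\,\delta_n\to0 .$$
Each difference $\mathbb T(\mathbf X)-\mathbb T(\mathbf X^{*(b)})$ is asymptotically normal, with variance bounded away from zero. So all $B$ comparisons in (1) agree for the two tests with probability tending to one. Contiguity transfers this to the alternatives. ∎

### C.6 Lower bounds

**Proof of Theorem 4.**

*Step 1: construction.* Let $\eta$ be the constant in the definition of non-degeneracy, and put $\delta=\eta/60$. Constants in this proof may depend on $\eta$. Take $p_k(z)=\varphi_z(z)$ for every $k$, and let $Y$ be independent noise, so that $H_0$ holds.

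The coordinatewise Gaussian distribution functions define a map $\Phi:\mathbb R^d\to(0,1)^d$. It sends $\mu_0$ to the uniform law and has bounded derivatives of every order. Let $\lambda\to\infty$ slowly, and put $a=\lambda/\sqrt n$. Choose $h$ with $1/h$ an integer and $h^\beta\asymp\lambda a$. Since $\beta<d_z/2$, we can arrange that $nh^{d_z}\to0$.

Divide $(0,1)^d$ into boxes with side $h_x$ in the $x$-coordinates and side $h$ in the $z$-coordinates. Call their preimages under $\Phi$ *cells*. Cells with the same $z$-part form a *column*. In (b), take $h_x=h$. In (a) and (c), take $1/h_x$ to be a large fixed integer. In either case, for large $n$, the cells whose $x$-part has diameter at least $\eta$ have total $\mu_0$-mass at most $\delta$.

Fix $\chi\in C_c^\infty((0,1)^d)$ that is odd under reflection of the first coordinate, has $|\chi|\le1$, and has $|\chi|=1$ outside a set of volume $\delta$. Let $\chi_j$ be its copy rescaled to box $j$ and composed with $\Phi$. For a sign vector $\sigma$, put
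$$f_\sigma=1+a\sum_j\sigma_j\chi_j .$$
Then $\varphi f_\sigma$ is a conditional density, and the Hölder norm of $f_\sigma-1$ is $O(ah^{-\beta})=o(1)$. So Assumptions 1 and 2 hold for large $n$.

For (a) and (b), draw $\sigma$ uniformly and set $f_0=f_\sigma$. In (a), all sources have $f_k=1$, and $\lambda$ grows slowly enough that $a\le\epsilon_n$. In (b), all sources have $f_k=f_\sigma$.

*Step 2: the non-test data say little about the signs.* Let $N'$ be the number of non-test observations drawn from $f_\sigma$. The likelihood factorizes over cells. Given the non-test data, the signs are therefore independent with means $m_j=\tanh F_j$, where $F_j$ is the sum of $\operatorname{artanh}(a\chi_j)$ over those $N'$ observations.

By the oddness of $\chi$, the mean and variance of $F_j$ given $\sigma$ are both $O(N'a^2h_x^{d_x}h^{d_z})$. In (a), this is $O(\lambda^2h^{d_z})$. In (b), it is $O(N'\lambda^{2+2d/\beta}n^{-1/(2\Gamma)})$. Both tend to zero if $\lambda$ grows slowly enough.

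Let $\mathcal J$ be the set of test indices that share their column with no other test index. Let $j(i)$ be the cell of $(X_i,Z_i)$, and put $c_i=\chi_{j(i)}(X_i,Z_i)$. Call $i$ *good* if all of the following hold:

- $i\in\mathcal J$;
- $|m_{j(i)}|\le1/2$;
- $|c_i|=1$;
- the $x$-part of cell $j(i)$ has diameter less than $\eta$.

By Markov's inequality, the first two conditions fail for $o_{\mathbb P}(n)$ indices. Given $\sigma$, each of the last two fails with probability at most $(1+a)\delta$, independently over $i$. So with probability tending to one, at most $3\delta n$ indices are not good.

*Step 3: a statistic that detects resampling.* For a vector $s$, define
$$\mathbb T_s(\mathbf x)=\sum_{i\in\mathcal J}\sum_js_j\,\chi_j(x_i,Z_i).$$
Fix $b$, and condition on all the data and pseudo-samples. The signs remain independent. For $i\in\mathcal J$, the test sample changes the posterior mean of only one sign in the column of $i$, namely $\sigma_{j(i)}$. By Bayes' rule, the change is $a\nu_ic_i$, where
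$$\nu_i=\frac{1-m_{j(i)}^2}{1+a\,m_{j(i)}c_i}.$$
For $a\le1/2$ we have $\nu_i\in[0,2]$, and $\nu_i\ge1/2$ if $i$ is good.

Put $c_i'=\chi_{j(i)}(X_i^{(b)},Z_i)$. The difference $\Delta=\mathbb T_{\sigma-m}(\mathbf X)-\mathbb T_{\sigma-m}(\mathbf X^{(b)})$ has conditional mean
$$a\sum_{i\in\mathcal J}\nu_i\,c_i(c_i-c_i')$$
and conditional variance at most $4n$.

Every index contributes at least $-4a$ to this mean, and a good index contributes a nonnegative amount. A good index that has moved by at least $\eta$ has $c_i'=0$ and contributes at least $a/2$. On $\mathcal M_b$ and the event of Step 2, the mean is therefore at least
$$an\big[(\eta-3\delta)/2-12\delta\big]\ge a\eta n/4 .$$
Chebyshev's inequality gives
$$\mathbb P\big(\mathcal M_b,\ \Delta\le a\eta n/8\big)\le\frac{256}{\eta^2\lambda^2}+o(1).$$

In (b), use the statistic $\mathbb T=\mathbb T_{\sigma-m}$. In (a), $\sup_{\mathbf x}|\mathbb T_m(\mathbf x)|$ is at most $2a$ times the number of test–training pairs that share a column. Its mean is at most $2an^2h^{d_z}=o(an)$, so we may use the pre-specified statistic $\mathbb T=\mathbb T_\sigma$. In both cases,
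$$\mathbb P\big(\mathcal M_b,\ \mathbb T(\mathbf X^{(b)})\ge\mathbb T(\mathbf X)\big)\to0\quad\text{uniformly over }b\text{ and over all schemes.}\tag{17}$$

If $p>\alpha$, at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ of the indicators in (1) equal one. By Markov's inequality, (17) and non-degeneracy,
$$\mathbb P(p>\alpha)\le\frac2\alpha\max_b\mathbb P\big(\mathbb T(\mathbf X^{(b)})\ge\mathbb T(\mathbf X)\big)\to0.\tag{18}$$
This holds on average over $\sigma$, and hence for some $\sigma$. Parts (a) and (b) follow.

*Step 4: too many sources.* Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^K$ and set $f_k=f_{\sigma^k}$. Draw $k^*$ uniformly, set $f_0=f_{k^*}$, and use $\mathbb T=\mathbb T_{\sigma^{k^*}}$.

Let $\mathbb E_\circ$ denote expectation with the same random sources but with target $f_0=1$. Let $\mathcal L(\sigma)$ be the product of $f_\sigma$ over the $2n$ target observations, and let
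$$\mathcal C=\{\sigma:\mathbb T_\sigma(\mathbf X^{(b)})\ge\mathbb T_\sigma(\mathbf X)\}.$$
By a change of measure, the probability on the left of (17) now equals
$$\mathbb E_\circ\Big[\mathbf 1_{\mathcal M_b}\,\frac1K\sum_{k=1}^K\mathcal L(\sigma^k)\,\mathbf 1_{\mathcal C}(\sigma^k)\Big].\tag{19}$$

Both $\mathcal L$ and $\mathcal C$ involve only the signs in columns that contain target covariates. There are at most $2nh_x^{-d_x}=O(n)$ such signs, and under $\mathbb E_\circ$ their positions are independent of the $\sigma^k$. Each factor of $\mathcal L$ depends on one sign, so $\log\mathcal L$ is affine in $\sigma$. Thus every set $\{\mathcal L>y\}\cap\mathcal C$ is an intersection of two half-spaces in these $O(n)$ coordinates.

Put $Q=(K/n)^{1/4}$. We have
$$\mathcal L\le\int_0^Q\mathbf 1\{\mathcal L>y\}\,dy+\mathcal L^2/Q,\qquad \mathbb E_\circ\mathcal L(\sigma^k)^2\le(1+a^2)^{2n}\le e^{2\lambda^2}.$$
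By (F5), the expression (19) is at most
$$\mathbb E_\circ\big[\mathbf 1_{\mathcal M_b}\,\mathcal L(\sigma)\,\mathbf 1_{\mathcal C}(\sigma)\big]+CQ\sqrt{n/K}+e^{2\lambda^2}/Q,$$
where $\sigma$ is a fresh uniform sign vector. The last two terms vanish if $\lambda$ grows slowly enough. In the first term, the sources are independent of $\sigma$ and act only as internal randomness of the scheme. That term is therefore the probability in (17) for case (a), which tends to zero uniformly over schemes.

Hence (17) and (18) hold on average over $(\sigma^1,\dots,\sigma^K,k^*)$, and so for some realization. This proves (c). ∎
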